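# Borel solutions of concave systems of generalized quasivariational inclusions: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin's existence theorem for systems of generalized quasivariational inclusions allows any index set. We determine how far it can be improved to give solutions that depend measurably on the index. We consider parameter-free systems with Borel data that satisfy Lin's hypotheses, in which the unknowns range over a compact convex set $Y\subseteq\mathbb R^d$ and each inclusion involves countably many unknowns. Such a system has a measurable solution for each $\sigma$-finite Borel measure on the index space. All such systems on $Y$ have Borel solutions if and only if $\dim Y\le1$. In every higher dimension there is a system with no Baire measurable solution, each of whose inclusions involves only two other unknowns. With one other unknown, Borel solutions exist on polytopes, but fail on a planar convex set. We apply the results to mathematical programs with inclusion constraints.

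**Keywords** Variational inclusion · Concave multivalued map · Borel solution · Baire property · Mathematical program with systems of equilibrium constraints

## 1 Introduction

In 2007, Lin [12] studied the following problem, where $I$ is any index set.

(SVIP) Find $x=(x_i)_{i\in I}$ and $y=(y_i)_{i\in I}$ such that, for every $i\in I$,
$$x_i\in A_i(x,y),\qquad y_i\in T_i(x),\qquad 0\in G_i(x,y,v)\quad\text{for all }v\in T_i(x).$$

His Theorem 3.1 assumes that $G_i$ is concave, or $\{0\}$-quasiconvex, in the *whole profile* $y$, and not only in $y_i$. For existence alone this is more than is needed. When the parameter $x$ is absent, the assumption can be omitted by the maximal element theorem of Deguire, Tan and Yuan [5].

If $I$ is a continuum of agents, types or histories, a solution is useful only when $i\mapsto y_i$ is measurable. Compactness of a product gives no such information. Simon [16], Levy [11], Hellman [7] and Simon and Tomkowicz [17] constructed games without measurable equilibria, and Hellman and Levy [8] obtained existence under restrictions on the information structure. Laczkovich [10] found a related obstruction for matchings.

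Convex constraints behave better with respect to measures, as in the use of measurable fractional matchings by Bowen, Kun and Sabok [4]. An example of Bernshteyn and Weilacher, reported in [14], shows that Baire measurable fractional perfect matchings can nevertheless fail to exist. Berlow et al. [1] constructed local labeling problems on grids that have measurable solutions but no Baire measurable ones. These examples do not settle the question for Lin's systems. His hypotheses require both convexity in the whole profile and a solution of each single inclusion for *arbitrary* values of the other unknowns.

We study the following parameter-free form of (SVIP). Here $I$ is a standard Borel space, $Y\subseteq\mathbb R^d$ is compact and convex, and $\sigma_k:I\to I$ are countably many Borel maps. We write $y_{\sigma(i)}=(y_{\sigma_k(i)})_k$ and call these unknowns the *inputs* of the $i$-th inclusion.

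(P) Find $y:I\to Y$ such that, for every $i\in I$,
$$y_i\in T_i,\qquad 0\in\Gamma_i(y_i,y_{\sigma(i)},v)\quad\text{for all }v\in T_i.$$

For Borel data satisfying Lin's hypotheses (Definition 2.2), we prove the following.

(i) For each $\sigma$-finite Borel measure $\mu$, there is a $\mu$-measurable solution (Theorem 3.1).

(ii) There is a Borel solution if $\dim Y\le1$ (Theorem 3.2), or if $Y$ is a polytope and there is one input (Theorem 3.3).

(iii) For **every** $Y$ with $\dim Y\ge2$, some system with two inputs has no Baire measurable solution, and hence no Borel solution (Theorem 4.2).

(iv) For a certain planar $Y$, the same failure occurs with one input. The system is built from three continuous functions, and each unknown is an input of just three inclusions (Theorem 4.1).

Thus concavity in the whole profile gives Borel solutions in general precisely for scalar unknowns. Without it, even (i) fails (Example 4.1).

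The main results are the constructions (iii) and (iv). The proof of (i) is the classical averaging argument of Markov and Kakutani combined with Mazur's theorem. The proofs of (ii) use iterated elimination, as in [2], and backward products of stochastic matrices, as in [3]. Example 4.1 adapts the mechanism of [7, 11]. We use Lin's hypotheses, but not his existence theorem.

## 2 Preliminaries

Throughout, $Y\subseteq\mathbb R^d$ is nonempty, compact and convex. A multivalued map is *closed* if its graph is closed. A map is $\mu$-*measurable* if it is measurable for the completion of $\mu$. A map on a Polish space is *Baire measurable* if the preimage of each open set differs from an open set by a meager set. Borel maps have both properties.

**Definition 2.1** ([12]) Let $F$ be a multivalued map on a convex set, and write $z_\lambda=\lambda z_1+(1-\lambda)z_2$. Each of the following conditions is required for all $z_1,z_2$ and $\lambda\in[0,1]$.

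(i) $F$ is *concave* if $\lambda F(z_1)+(1-\lambda)F(z_2)\subseteq F(z_\lambda)$.

(ii) $F$ is $\{0\}$-*quasiconvex* if $F(z_1)\subseteq F(z_\lambda)$ or $F(z_2)\subseteq F(z_\lambda)$.

(iii) $F$ is $\{0\}$-*quasiconvex-like* if $F(z_\lambda)\subseteq F(z_1)$ or $F(z_\lambda)\subseteq F(z_2)$.

**Definition 2.2** Let $r\in\{1,2,\dots,\infty\}$ be the number of maps $\sigma_k$, let $W=Y^r$ with the product topology, and let $Z$ be a Hausdorff topological vector space. The system (P), with $\Gamma_i:Y\times W\times Y\multimap Z$, is *admissible* if the following hold.

(H1) Each $T_i\subseteq Y$ is nonempty, closed and convex.

(H2) Each $\Gamma_i$ is closed with nonempty values, and $(u,w)\multimap\Gamma_i(u,w,v)$ is concave or $\{0\}$-quasiconvex for every $v$.

(H3) For all $i,u,w$, the map $v\multimap\Gamma_i(u,w,v)$ is $\{0\}$-quasiconvex-like and $0\in\Gamma_i(u,w,u)$.

(H4) The sets $\{(i,v):v\in T_i\}$ and $\{(i,u,w,v):0\in\Gamma_i(u,w,v)\}$ are Borel.

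Under (H1)–(H3), the maps $G_i(y,v)=\Gamma_i(y_i,y_{\sigma(i)},v)$ satisfy all the hypotheses of [12, Theorem 3.1], with each $X_i$ a single point.

**Remark 2.1** Let $g:Y\times W\times Y\to\mathbb R$ be upper semicontinuous, concave in $(u,w)$ and quasiconvex in $v$, with $g(u,w,u)\ge0$. Then $\Gamma=(-\infty,g]$ satisfies (H2) and (H3), and $0\in\Gamma$ means $g\ge0$. The systems in Theorems 4.1 and 4.2 have this form.

We need the following known results.

**Theorem 2.1** ([6]) *Let $T\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $K(v)\subseteq T$ be closed for $v\in T$. If $\operatorname{conv}\{v_1,\dots,v_n\}\subseteq\bigcup_jK(v_j)$ for all finite subsets of $T$, then $\bigcap_{v\in T}K(v)\neq\emptyset$.*

**Theorem 2.2** ([9, 28.8 and 12.13]) *Let $E$ be standard Borel, let $M$ be compact metrizable, and let $R\subseteq E\times M$ be Borel with compact sections $R_e$. Then the projection of $R$ to $E$ is Borel, and $e\mapsto R_e$ is a Borel map into the space of compact subsets of $M$. If all sections are nonempty, there is a sequence of Borel selections whose values are dense in every section.*

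**Theorem 2.3** ([9, Sect. 8]) *A finite product of nonmeager subsets of Polish spaces is nonmeager. A nonmeager set with the Baire property is comeager in some nonempty open set.*

**Lemma 2.1** *Let $e$ be an extreme point of a compact convex set $W\subseteq\mathbb R^n$, and let $V$ be an open neighborhood of $e$. There is an upper semicontinuous concave function $\rho:W\to[0,2]$ with $\rho(e)=0$ and $\rho=2$ on $W\setminus V$.*

*Proof* Take the upper concave envelope of a continuous function $W\to[0,2]$ with these two properties. The envelope agrees with the function at extreme points [15, Proposition 3.1]. □

Define the *reply maps*
$$B_i(w)=\{u\in T_i:\ 0\in\Gamma_i(u,w,v)\text{ for all }v\in T_i\}.$$
Then (P) says that $y_i\in B_i(y_{\sigma(i)})$ for all $i$.

**Lemma 2.2** *In an admissible system, each $B_i$ has nonempty values and a compact convex graph. The set $\{(i,w,u):u\in B_i(w)\}$ is Borel.*

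*Proof* By (H2), each set $\{(u,w):0\in\Gamma_i(u,w,v)\}$ is closed and convex. Hence the graph of $B_i$ is compact and convex.

If $u\in\operatorname{conv}\{v_1,\dots,v_n\}$, then (H3) and induction on $n$ give
$$0\in\Gamma_i(u,w,u)\subseteq\Gamma_i(u,w,v_j)$$
for some $j$. Theorem 2.1 now gives $B_i(w)\ne\emptyset$.

Since $\Gamma_i$ is closed, it is enough to test $v$ in a dense subset of $T_i$. The last assertion therefore follows from (H4) and Theorem 2.2. □

In particular, there is a Borel map $b$ with $b(i,w)\in B_i(w)$ for all $i,w$.

## 3 Existence results for measurable and Borel solutions

In this section (P) is admissible. Define the *residual*
$$e(y)=\sup_{i\in I}\operatorname{dist}\big(y_i,B_i(y_{\sigma(i)})\big).$$
By Lemma 2.2, $e$ is convex and lower semicontinuous on the compact product $Y^I$. Its zeros are the solutions of (P).

**Lemma 3.1** *Let $\mu$ be a Borel probability measure on $I$, and let $y^n:I\to Y$ be $\mu$-measurable with $e(y^n)\to0$. There are $\hat y^n\in\operatorname{conv}\{y^l:l\ge n\}$ and a $\mu$-measurable solution $y$ such that $\hat y^n\to y$ almost everywhere.*

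*Proof* The sequence has a weak cluster point $f$ in $L^2(\mu;\mathbb R^d)$. By Mazur's theorem we can choose $\hat y^n$ as stated with $\|\hat y^n-f\|_2\le2^{-n}$. Then $\hat y^n\to f$ almost everywhere, and $e(\hat y^n)\to0$ by convexity.

Let $y$ be a cluster point of $(\hat y^n)$ in $Y^I$. Lower semicontinuity gives $e(y)=0$. Moreover, $y_i=\lim\hat y^n_i$ whenever this limit exists, so $y=f$ almost everywhere. □

**Theorem 3.1** *For every $n\geq1$ there is a Borel map $y^n:I\to Y$ with $e(y^n)\le(\operatorname{diam}Y)/n$. For every $\sigma$-finite Borel measure $\mu$ on $I$, there is a $\mu$-measurable solution of* (P).

*Proof* Let $z^0$ be constant and put $z^{l+1}_i=b(i,z^l_{\sigma(i)})$. Set
$$y^n=\frac1n\sum_{l=0}^{n-1}z^l,\qquad \tilde y^n=\frac1n\sum_{l=1}^{n}z^l.$$
Convexity of the graphs gives $\tilde y^n_i\in B_i(y^n_{\sigma(i)})$. Also $|\tilde y^n_i-y^n_i|\le(\operatorname{diam}Y)/n$. This proves the first assertion. For the second, apply Lemma 3.1 to a probability measure with respect to which $\mu$ is absolutely continuous. □

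**Remark 3.1** Under the continuum hypothesis there is a *medial limit* [13]. This is a positive linear functional on $\ell^\infty$ that extends the limit and is universally measurable on $[0,1]^{\mathbb N}$. Apply it to the coordinates of $(y^n_i)_n$. By separation it preserves the compact convex graphs of the $B_i$, so it gives a universally measurable solution. Consequently, the examples of Section 4 cannot be strengthened in ZFC to exclude universally measurable solutions.

For scalar unknowns there is an explicit Borel solution.

**Theorem 3.2** *If $\dim Y\le1$, then* (P) *has a Borel solution.*

*Proof* Identify $Y$ with a real interval, and define
$$\Sigma^0_i=Y,\qquad \Sigma^{n+1}_i=B_i\Big(\prod_k\Sigma^n_{\sigma_k(i)}\Big),\qquad \Sigma_i=\bigcap_n\Sigma^n_i.$$
The $\Sigma^n_i$ are nonempty compact intervals that decrease with $n$. By Theorem 2.2 and induction, they have Borel graphs in $I\times Y$. Hence the midpoint $c_i$ of $\Sigma_i$ is a Borel function of $i$.

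Put $\Pi_i=\prod_k\Sigma_{\sigma_k(i)}$. Compactness gives $\Sigma_i=B_i(\Pi_i)$.

Fix $i$ and write $\Sigma_i=[\alpha,\beta]$. Choose $w,w'\in\Pi_i$ with $\alpha\in B_i(w)$ and $\beta\in B_i(w')$. The box $\Pi_i$ is symmetric about $c_{\sigma(i)}$, so there are points
$$u\in B_i(2c_{\sigma(i)}-w)\subseteq[\alpha,\beta],\qquad u'\in B_i(2c_{\sigma(i)}-w')\subseteq[\alpha,\beta].$$
By convexity of the graph, the interval $B_i(c_{\sigma(i)})$ contains $(\alpha+u)/2$ and $(\beta+u')/2$. The first number is at most $c_i$ and the second is at least $c_i$. Thus $c_i\in B_i(c_{\sigma(i)})$. □

**Theorem 3.3** *If $Y$ is a polytope and $r=1$, then* (P) *has a Borel solution.*

*Proof* Write $\sigma=\sigma_1$. Let $q_1,\dots,q_N$ be the vertices of $Y$, let $\Lambda\subseteq\mathbb R^N$ be the standard simplex, and put $\pi(\lambda)=\sum_k\lambda_kq_k$. Choose a Borel right inverse $s:Y\to\Lambda$ of $\pi$. Let $P_i$ be the matrix with columns $s(b(i,q_k))$. Then $P_i\Lambda\subseteq\Lambda$, and convexity of the graph gives
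$$\pi(P_i\lambda)\in B_i(\pi(\lambda))\qquad(\lambda\in\Lambda).$$
It suffices to find a Borel map $\lambda:I\to\Lambda$ with $\lambda_i=P_i\lambda_{\sigma(i)}$.

Put
$$P_i^n=P_iP_{\sigma(i)}\cdots P_{\sigma^{n-1}(i)},\qquad D_i=\bigcap_nP^n_i\Lambda.$$
The sets $D_i$ are nonempty, compact and convex, and depend on $i$ in a Borel way. Compactness gives $P_iD_{\sigma(i)}=D_i$. Let $c_i$ be the centroid of $D_i$ in its affine hull. It is Borel in $i$, because dimension is a Borel function on compact convex sets and the centroid is continuous on those of a fixed dimension.

For fixed $i$, the dimensions of $D_{\sigma^n(i)}$ are nondecreasing and bounded. So for large $n$, the map $P_{\sigma^n(i)}$ is an affine bijection from $D_{\sigma^{n+1}(i)}$ onto $D_{\sigma^n(i)}$, and it preserves centroids. Therefore $P^n_ic_{\sigma^n(i)}$ is eventually constant in $n$. Its limit $\lambda_i$ is Borel and satisfies $\lambda_i=P_i\lambda_{\sigma(i)}$. □

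**Remark 3.2** Let $\bar y$ be a solution, and let $J\subseteq I$ be a Borel set such that $\sigma_k(J)\subseteq J$ for all $k$ and $\bar y|_J$ is Borel. Replace $T_i$ by $\{\bar y_i\}$ for $i\in J$. The new system is admissible, and its solutions are the original solutions that agree with $\bar y$ on $J$. The solutions in Theorems 3.1–3.3 can therefore be chosen to extend $\bar y|_J$.

This permits a parameter in some cases. Suppose that $(\bar x,\bar y)$ solves (SVIP), that the data at $\bar x$ form an admissible system, and that the maps $A_i(\bar x,\cdot)$ together depend on only countably many coordinates. Take for $J$ the closure of that set of coordinates under the $\sigma_k$. Then Theorems 3.1–3.3 give solutions $(\bar x,y)$ of (SVIP) with the stated regularity of $y$.

## 4 Systems without Borel solutions

Let $\mathcal A$ be a countable discrete set of labels, and let $r\in\{1,2\}$. Let $\Omega$ be the Polish space of all $\mathcal A$-labelings of the infinite rooted $r$-ary tree. For $t\in\Omega$, let $a(t)$ be the root label and let $\sigma_k(t)$ be the $k$-th subtree. These maps identify $\Omega$ homeomorphically with $\mathcal A\times\Omega^r$. For $r=1$, we have $\Omega=\mathcal A^{\mathbb N}$ and $\sigma_1$ is the shift.

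Given a nonempty closed convex set $T\subseteq Y$ and functions $g_a$ as in Remark 2.1, consider
$$y_t\in T,\qquad g_{a(t)}(y_t,y_{\sigma(t)},v)\ge0\quad\text{for all }v\in T,\ t\in\Omega. \tag{1}$$
This system is admissible. We index its reply maps by the labels. Call a nonempty compact set $S\subseteq T$ *viable* if $B_a(w)\cap S\neq\emptyset$ for all $a\in\mathcal A$ and $w\in S^r$.

**Lemma 4.1** *Let $K\subseteq T$ be nonempty. Suppose that*

(a) *for all $a\in\mathcal A$ and $p\in K$, there is $w\in K^r$ with $B_a(w)=\{p\}$;*

(b) *every viable set contains $K$.*

*Then every solution $y$ of* (1) *and every Baire measurable $z:\Omega\to\mathbb R^d$ satisfy*
$$\sup_t|y_t-z_t|\ge\tfrac12\operatorname{diam}K.$$

*Proof* For a nonempty open set $C\subseteq\Omega$, let $S(C)$ consist of the points $q$ such that $C\cap y^{-1}(U)$ is nonmeager for every open neighborhood $U$ of $q$. This is a closed subset of $T$. It is nonempty by compactness of $T$ and the Baire category theorem.

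We claim that
$$C=\{a\}\times C_1\times\dots\times C_r,\quad w\in\prod_kS(C_k)\quad\Longrightarrow\quad B_a(w)\cap S(C)\ne\emptyset. \tag{2}$$
Suppose not. By compactness there is an open set $U\supseteq B_a(w)$ such that $C\cap y^{-1}(U)$ is meager. Since $B_a$ has a compact graph, there are neighborhoods $U_k$ of $w_k$ with $B_a(\prod_kU_k)\subseteq U$. As $y$ is a solution,
$$\{a\}\times\prod_k\big(C_k\cap y^{-1}(U_k)\big)\subseteq C\cap y^{-1}(U).$$
The set on the left is nonmeager by Theorem 2.3. This contradiction proves (2).

Taking $C_k=\Omega$ in (2) shows that $S(\Omega)$ is viable. By (b), $K\subseteq S(\Omega)$.

A *cylinder of depth $n$* prescribes all labels on the first $n$ levels of the tree. A cylinder of depth $n+1$ has the form in (2), with each $C_k$ of depth $n$. By (a), (2) and induction, $K\subseteq S(C)$ for every cylinder $C$.

Let $\varepsilon>0$. Some open $\varepsilon$-ball has a nonmeager preimage under $z$. Since cylinders form a base, this preimage is comeager in some cylinder $C$. For any $p,p'\in K$, it therefore contains points $t,t'$ with $|y_t-p|<\varepsilon$ and $|y_{t'}-p'|<\varepsilon$. Hence
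$$|p-p'|\le2\sup_t|y_t-z_t|+4\varepsilon.$$
Let $\varepsilon\to0$. □

Our first construction has one input and three labels.

**Theorem 4.1** *There are a compact convex set $Y\subseteq\mathbb R^2$, contained in a disc of radius $1$, and continuous functions $g_-,g_0,g_+:Y^3\to\mathbb R$ with the following properties.*

(i) *Each $g_a(u,w,v)$ is concave in $(u,w)$, is quasiconvex in $v$, and vanishes when $v=u$.*

(ii) *For $r=1$, $\mathcal A=\{-,0,+\}$ and $T=Y$, every solution of* (1) *has uniform distance at least $1$ from every Baire measurable map.*

Thus no Baire measurable map approximates a solution uniformly better than the constant map at the center of the disc.

*Proof* Denote the coordinate functions of the plane by $\xi,\eta$. For $n\in\mathbb Z$, put
$$s_0=0,\qquad s_n=\operatorname{sign}(n)\Big(1-\frac1{10|n|}\Big)\ \ (n\neq0),\qquad p_n=(s_n,s_n^2).$$
Let $K=\{p_n:n\in\mathbb Z\}$ and $Y=\operatorname{conv}\big(K\cup\{(1,1),(-1,1)\}\big)$. Then $Y$ is compact and lies in the unit disc centered at $(0,1)$, and $\operatorname{diam}K=\operatorname{diam}Y=2$.

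The affine function $\eta-2s_n\xi+s_n^2$ equals $(s-s_n)^2$ at $(s,s^2)$. It is therefore nonnegative on $Y$ and vanishes there only at $p_n$.

Put
$$L_\pm=\tfrac56\eta\pm\tfrac34\xi,\qquad \beta_\pm=\min\{1,L_\pm\}.$$
The points generating $Y$ have $s=0$ or $9/10\le|s|\le1$. Hence $L_\pm\ge0$ on $Y$, and $L_{\operatorname{sign}(n)}(p_n)\ge27/20$ for $n\ne0$. Also
$$\min\{\beta_+,\beta_-\}\le\tfrac56\eta. \tag{3}$$

Choose pairwise disjoint open neighborhoods $U_n$ of $p_n$, with $L_{\operatorname{sign}(n)}>1$ on $U_n$ for $n\ne0$. For sufficiently small $\delta_n>0$, the concave function
$$\rho_n=\min\{1,(\eta-2s_n\xi+s_n^2)/\delta_n\}$$
equals $1$ on $Y\setminus U_n$. It vanishes at $p_n$.

Next let $\psi,\beta:Y\to[0,1]$ be continuous, with $\psi$ convex, $\min\psi=0$ and $\beta$ concave. Define
$$\Phi[\psi,\beta](u,w,v)=\min\big\{0,\ (1-\psi(v))\beta(w)+\psi(v)-\psi(u)\big\}.$$
This function has the following properties.

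- It is continuous, takes values in $[-1,0]$, and is concave in $(u,w)$.
- It is a nondecreasing function of $\psi(v)$, so it is quasiconvex in $v$.
- It vanishes if $v=u$ or if $\beta(w)=1$.
- It vanishes for all $v$ if and only if $\psi(u)\le\beta(w)$.

Put $\psi_n(u)=|u-p_n|/2$. For $a=\pm$, fix a surjection $\theta_a:\{n:\operatorname{sign}(n)=a\}\to\mathbb Z$. Define
$$g_0=\sum_{n\in\mathbb Z}2^{-|n|}\Phi[\psi_{n+1},\rho_n],$$
$$g_a=\Phi[\eta,\beta_a]+\sum_{\operatorname{sign}(n)=a}2^{-|n|}\Phi[\psi_{\theta_a(n)},\rho_n]\qquad(a=\pm).$$
The series converge uniformly. Their sums are therefore continuous, concave in $(u,w)$, and zero when $v=u$. In each sum, and for each fixed $w$, at most one summand is not identically zero. Hence the sums are quasiconvex in $v$. This proves (i).

All summands are nonpositive, so a reply must make each of them vanish for all $v$. Since replies exist, we obtain
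$$B_0(p_n)=\{p_{n+1}\},\qquad B_a(p_n)=\{p_{\theta_a(n)}\}\quad\text{if }\operatorname{sign}(n)=a, \tag{4}$$
$$\eta(u)\le\beta_\pm(w)\quad\text{for }u\in B_\pm(w). \tag{5}$$
Condition (a) of Lemma 4.1 follows from (4).

Let $S$ be viable, and let $w$ minimize $\eta$ on $S$. By (3) and (5), some $u\in S$ has $\eta(u)\le\frac56\eta(w)$. Thus $\eta(w)=0$, which means $w=p_0$. The label $0$ now gives $p_1,p_2,\ldots\in S$, and the label $+$ gives $K\subseteq S$. So (b) holds, and Lemma 4.1 proves (ii). □

To treat an arbitrary $Y$, we need a suitably placed triangle.

**Lemma 4.2** *If $\dim Y\ge2$, there are distinct extreme points $p_0,p_1,p_2$ of $Y$ such that*
$$\big(p_0+\mathbb R(p_1-p_2)\big)\cap Y=\{p_0\}. \tag{6}$$

*Proof* We use induction on $\dim Y$.

Suppose that $\dim Y=2$. Choose a triangle $abc$ of maximal area in $Y$ whose vertices are extreme points. This is possible because area is convex in each vertex. By maximality, the line through a vertex parallel to the opposite side supports $Y$.

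If the line through $a$ meets $Y$ only at $a$, we are done. Otherwise it meets $Y$ in an edge $[a,a']$, and $a'bc$ also has maximal area. The two distinct lines through $b$ parallel to $ac$ and to $a'c$ therefore support $Y$. If one of them meets $Y$ only at $b$, we are again done. Otherwise they meet $Y$ in edges $[b,p_1]$ and $[b,p_2]$. Then
$$Y\subseteq b+\mathbb R_+(p_1-b)+\mathbb R_+(p_2-b),$$
and (6) holds with $p_0=b$.

Now let $\dim Y\ge3$. Choose three distinct extreme points $a,b,c$, which are necessarily not collinear. Take an affine function $\ell$ that vanishes at them and has a positive maximum on $Y$. Let $F$ be the face on which this maximum is attained.

If $\dim F\ge2$, apply the induction hypothesis to $F$. This suffices because $Y\cap\operatorname{aff}F=F$. If $\dim F\le1$, let $p_0$ be an extreme point of $F$. One of the two lines $p_0+\mathbb R(b-a)$ and $p_0+\mathbb R(c-a)$ meets $F$ only at $p_0$. As $\ell$ is constant on that line, it meets $Y$ only at $p_0$. □

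Fix these points and put $\Delta=\operatorname{conv}\{p_0,p_1,p_2\}$. For $u\in\Delta$, write $u_0,u_1,u_2$ for its barycentric coordinates, and put $\lambda(u)=u_1+u_2$.

**Lemma 4.3** *There is a countable set $\mathcal L$ of pairs $(\ell,j)$, with $\ell$ affine and $j\in\{1,2\}$, such that*

(i) *$\ell\ge0$ on $Y$ and $\ell(p_j)>1$ for every $(\ell,j)\in\mathcal L$;*

(ii) *for each $q\in\Delta\setminus\{p_0\}$, some $(\ell,j)\in\mathcal L$ satisfies $\ell(q)<\lambda(q)$.*

*Proof* Write $q=(1-\lambda)p_0+\lambda q'$, where $\lambda=\lambda(q)>0$ and $q'\in[p_1,p_2]$. Choose $j$ with $p_j\ne q'$. Then
$$q\notin\lambda p_j+(1-\lambda)Y.$$
This is clear if $\lambda=1$. If $\lambda<1$, membership would give $p_0+\frac{\lambda}{1-\lambda}(q'-p_j)\in Y$, contrary to (6).

By strict separation there is an affine function $\ell_0$ with $\min_Y\ell_0=0$ and $0\le\ell_0(q)<\lambda\ell_0(p_j)$. A suitable positive multiple $\ell$ of $\ell_0$ has $\ell(p_j)>1$ and $\ell(q)<\lambda(q)$. The last inequality persists near $q$. By the Lindelöf property, countably many pairs suffice. □

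**Theorem 4.2** *Let $\dim Y\ge2$. There is an admissible system* (1) *on $Y$, with two inputs and with $T$ a triangle, that has no Baire measurable solution. Its functions $g_a$ are upper semicontinuous, concave in $(u,w)$ and convex in $v$.*

*Proof* Let $W=Y^2$ and $T=\Delta$. Suppose first that we have upper semicontinuous concave functions $m:W\to[0,1]$ and $\rho_1,\rho_2:W\to[0,2]$ such that
$$\max\{\rho_1,\rho_2\}=2\ \text{ on }W,\qquad \rho_1=\rho_2=2\ \text{ wherever }m<1. \tag{7}$$
For $u,v\in\Delta$, put
$$h(u,w,v)=v_0\big(m(w)-u_1-u_2\big)+v_1\big(\rho_1(w)-u_0^2-u_2\big)+v_2\big(\rho_2(w)-u_0^2-u_1\big).$$
This function is upper semicontinuous, concave in $(u,w)$ and affine in $v$. On the diagonal,
$$h(u,w,u)=u_0^3-(1-m)u_0-2u_1u_2+\rho_1u_1+\rho_2u_2.$$
If $m=1$, this is nonnegative because $\rho_1$ or $\rho_2$ equals $2$. If $m<1$, both equal $2$, and
$$h(u,w,u)\ge u_0^3-u_0+2(1-u_0)-2u_1u_2=(2+u_0)(u_1+u_2)^2-2u_1u_2\ge0.$$

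We extend $h$ to $Y\times W\times Y$. Let $L$ be a Lipschitz constant for $h$ in $u$ and in $v$, uniform in the other variables. Define
$$g(u,w,v)=\max_{u'\in\Delta}\ \min_{v'\in\Delta}\big[h(u',w,v')-L|u-u'|+L|v-v'|\big].$$
Then $g=h$ for $u,v\in\Delta$, and $g$ is upper semicontinuous. The bracket is jointly concave in $(u,u',w)$ and jointly convex in $(v,v')$. Hence $g$ is concave in $(u,w)$ and convex in $v$.

Fix $w$ and $v=u\in Y$. The bracket is then continuous in $(u',v')$, convex in $v'$, and nonnegative when $v'=u'$. By Theorem 2.1, some $u'$ makes it nonnegative for every $v'$. Thus $g(u,w,u)\ge0$, and $g$ satisfies the conditions of Remark 2.1.

Testing the three vertices of $\Delta$ shows that the reply map of $g$ is
$$B(w)=\{u\in\Delta:\ \lambda(u)\le m(w),\ \ u_0^2+u_2\le\rho_1(w),\ \ u_0^2+u_1\le\rho_2(w)\}.$$
In particular, since $B(w)\ne\emptyset$,
$$\rho_k(w)=0\quad\Longrightarrow\quad B(w)=\{p_k\}\qquad(k=1,2). \tag{8}$$

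We now take $\mathcal A=\mathcal L\cup\{*\}$ and choose $m,\rho_1,\rho_2$ for each label. All the points $(p_j,p_k)$ are extreme in $W$.

For a label $(\ell,j)$, put $m(w',w'')=\min\{1,\ell(w')\}$. Choose disjoint open neighborhoods $V_1,V_2$ of $(p_j,p_1)$ and $(p_j,p_2)$ on which $m=1$. By Lemma 2.1, choose $\rho_k$ equal to $0$ at $(p_j,p_k)$ and to $2$ outside $V_k$. Then (7) holds, and
$$B_{(\ell,j)}(p_j,p_k)=\{p_k\}\quad(k=1,2),\qquad \lambda(u)\le\ell(w')\quad\text{for }u\in B_{(\ell,j)}(w',w''). \tag{9}$$

For the label $*$, put $m=1$. Apply Lemma 2.1 to disjoint neighborhoods of $(p_0,p_0)$, $(p_1,p_1)$ and $(p_2,p_2)$. Let $\rho_1$ be the minimum of the first and third functions obtained, and let $\rho_2$ be the second. Again (7) holds, and (8) gives
$$B_*(p_0,p_0)=B_*(p_2,p_2)=\{p_1\},\qquad B_*(p_1,p_1)=\{p_2\}. \tag{10}$$

Let $K=\{p_1,p_2\}$. Condition (a) of Lemma 4.1 follows from (9) and (10).

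Let $S$ be viable, and let $q$ minimize $\lambda$ on $S$. Suppose that $q\ne p_0$. By Lemma 4.3 there is a label with $\ell(q)<\lambda(q)$. Viability at $(q,q)$ and (9) give $u\in S$ with $\lambda(u)<\lambda(q)$, a contradiction. Hence $p_0\in S$, and (10) gives first $p_1\in S$ and then $p_2\in S$.

So (b) holds. By Lemma 4.1, no solution is Baire measurable. □

Theorems 3.2 and 4.2 give the threshold.

**Corollary 4.1** *For a nonempty compact convex set $Y\subseteq\mathbb R^d$, the following are equivalent.*

(i) *Every admissible system on $Y$ has a Borel solution.*

(ii) *Every admissible system on $Y$ with two inputs and a Polish index space has a Baire measurable solution.*

(iii) $\dim Y\le1$.

**Remark 4.1** Neither assumption of Theorem 3.3 can be dropped. Theorem 4.1 has one input, and Theorem 4.2 applies to every polytope of dimension at least two. We have not characterized the sets $Y$ on which all systems with one input have Borel solutions.

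The last example shows why concavity in the inputs is needed for Theorem 3.1.

**Example 4.1** Let $I=\{0,1\}^{\mathbb N}$, with shift $\sigma$ and fair coin measure $\mu$. Let $Y=T_t=[-1,1]$, and put
$$f_0(w)=\max\{-1,-1-2w\},\qquad f_1(w)=\min\{1,1-2w\},$$
$$g_a(u,w,v)=|v-f_a(w)|-|u-f_a(w)|.$$
These functions are continuous, concave in $u$, convex in $v$, and zero when $v=u$. The system (1) reads $y_t=f_{t_1}(y_{\sigma(t)})$.

Suppose that $y$ is a $\mu$-measurable solution. Both maps $f_a$ interchange $1$ and $-1$, and for every $w$ at least one $f_a(w)$ is $\pm1$. The variable $y\circ\sigma$ is independent of $t_1$ and has the same law as $y$. Hence $\mu(|y|<1)\le\frac12\mu(|y|<1)$.

It follows that $|y|=1$ and $y=-y\circ\sigma$ almost everywhere. Since $\sigma^2$ is ergodic, $y$ is almost everywhere constant, which is impossible.

The same equation can be written in (SVIP) by taking $A_t(x,y)=\{f_{t_1}(x_{\sigma(t)})\}$ and $G_t=\{0\}$. Lin's hypotheses therefore do not ensure measurability of an unrestricted parameter $x$.

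## 5 Applications to optimization theory

Let (P) be admissible, and let $\mu$ be a Borel probability measure on $I$. Let $\varphi:I\times Y\to[0,\infty)$ be Borel, and convex and lower semicontinuous in its second variable. We consider the mathematical program
$$\min_y\int_I\varphi(i,y_i)\,d\mu(i)\quad\text{over the }\mu\text{-measurable solutions }y\text{ of (P)}. \tag{11}$$

**Theorem 5.1** *Problem* (11) *has an optimal solution. Suppose in addition that preimages of $\mu$-null sets under each $\sigma_k$ are $\mu$-null. If $\dim Y\le1$, or if $Y$ is a polytope and $r=1$, then there is a Borel optimal solution.*

*Proof* The feasible set is nonempty by Theorem 3.1. Apply Lemma 3.1 to a minimizing sequence. By convexity, the resulting convex combinations are again a minimizing sequence. By lower semicontinuity and Fatou's lemma, the solution $\bar y$ given by that lemma is optimal.

Choose a Borel null set $N$ outside which $\bar y$ is Borel. Remove from $I$ the set $N$ and its preimages under all finite compositions of the $\sigma_k$. Under the additional assumption, the remaining Borel set $J$ has full measure, and $\sigma_k(J)\subseteq J$ for all $k$. By Remark 3.2 and Theorem 3.2 or 3.3, some Borel solution agrees with $\bar y$ on $J$. This solution is optimal. □

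**Remark 5.1** For the systems in Theorems 4.1 and 4.2, problem (11) has an optimal solution for every $\mu$ and $\varphi$ as above, but it has no Borel feasible point. In Theorem 4.1, the Borel profiles $y^n$ of Theorem 3.1 have residual at most $2/n$. Each of them nevertheless has uniform distance at least $1$ from every exact solution.
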